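# The Set-Valued Graves Theorem by a Length Estimate

Claude

*Autonomous unpublished manuscript*

Let $F$ be a set-valued map from a complete metric space to a linear space with an invariant metric, and let its graph be locally closed around $(x_0,y_0)$. Dontchev proved in 1996 that adding a function which is strictly stationary at $x_0$ does not affect the openness of $F$ with linear rate around this point. We give a short, self-contained proof. It is an induction on a single inequality, which bounds the total length of the Graves iteration. No geometric series, fixed point theorem or variational principle is used.

---

The work of Lyusternik [13] in 1934 and of Graves [9] in 1950 showed that a nonlinear equation can be solved by repeatedly solving a surjective linear approximation of it. Writing $B_r(x)$ for the closed ball with center $x$ and radius $r$, we can state the result of Graves as follows.

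**Theorem 1.1.** (Graves [9]). *Let $A:X\to Y$ be a bounded linear operator between Banach spaces. Let $c>0$ be such that every $v\in Y$ equals $Ah$ for some $h$ with $c\|h\|\le\|v\|$. If $g:B_r(0)\to Y$ vanishes at $0$ and $g-A$ is Lipschitz with a constant $\epsilon<c$, then $g(B_r(0))$ contains $B_{(c-\epsilon)r}(0)$.*

Milyutin replaced $A$ by a nonlinear covering map, see [4], and Dontchev [5] established the local set-valued version considered here. Let us fix the terminology of [5].

From now on $(X,\rho)$ is a complete metric space and $(Y,d)$ is a linear metric space, not necessarily complete, whose metric is translation invariant. In particular, $d(z-p,z-q)=d(p,q)$ for all $p,q,z\in Y$. A set-valued map $F$ from $X$ to $Y$ is *open with linear rate around* $(x_0,y_0)\in\operatorname{graph}F$ *with constant* $c>0$ if there are a neighborhood $W$ of $(x_0,y_0)$ and a number $\gamma>0$ such that

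$$B_{c\tau}(y)\subset F(B_\tau(x))\quad\text{for all }(x,y)\in W\cap\operatorname{graph}F\text{ and }\tau\in[0,\gamma].\tag{1}$$

The graph is *locally closed* around $(x_0,y_0)$ if its intersection with some closed neighborhood of this point is closed. The same is then true for every smaller closed neighborhood. A function $f:X\to Y$ is *strictly stationary* at $x_0$ if, for each $\epsilon>0$, it is Lipschitz with constant $\epsilon$ on some neighborhood of $x_0$.

Perturbation theorems for this property are usually proved in one of three ways.

The first, followed in [5], solves $z\in f(u)+F(u)$ by the iteration $z-f(u_n)\in F(u_{n+1})$ and bounds each step by a term of a geometric progression. The progression is then summed, and several auxiliary constants are adjusted to keep the iterates in the region where the hypotheses hold.

The second appeals to a fixed point or coincidence theorem for set-valued maps, see [1], [6], [7] and [8, Chapter 5]. The iteration then takes place in the proof of that theorem, whose hypotheses must also be verified.

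The third rests on Ekeland's principle and the regularity criteria derived from it, see [10] and [11]. When the graph is not complete, as may happen here, this route takes a further step, such as passing to a lower semicontinuous envelope, to a completion, or to almost openness; see the discussion in [3].

We keep the iteration, but do not estimate how fast its steps decrease. Consider instead the two paths that it traces, one in $X$ and one in $Y$. By the openness of $F$, the path in $X$ is at most $1/c$ times as long as the path in $Y$. By the Lipschitz property of $f$, the path in $Y$, apart from its first step, is at most $\epsilon$ times as long as the path in $X$. Together these facts bound the length, and nothing else has to be estimated.

**Theorem 1.2.** (Dontchev [5, Theorem 1.4]). *With $X$ and $Y$ as above, suppose that the graph of a set-valued map $F$ from $X$ to $Y$ contains $(x_0,y_0)$ and is locally closed around it, and that $f:X\to Y$ is strictly stationary at $x_0$. For every $L>0$ the following statements are equivalent:*

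(i) *$F$ is open with linear rate around $(x_0,y_0)$ with some constant $c>L$;*

(ii) *$f+F$ is open with linear rate around $(x_0,y_0+f(x_0))$ with some constant $c'>L$.*

**Proof.** Assume (1) with $c>L$ and fix $\epsilon\in(0,c-L)$. We prove (ii) with $c'=c-\epsilon$.

Take closed balls $U$ and $V$ of positive radii about $x_0$ and $y_0$, so small that $f$ is $\epsilon$-Lipschitz on $U$, the set $G=(U\times V)\cap\operatorname{graph}F$ is closed, $U\times V\subset W$, and $\operatorname{diam}V\le c\gamma$. Using the radius $d(v,v')/c$ in (1), we see that

$$\text{for }(u,v)\in G\text{ and }v'\in V\text{ there is }u'\in F^{-1}(v')\text{ with }c\rho(u,u')\le d(v,v').\tag{2}$$

Since $f$ is continuous at $x_0$, for all $(x,y)$ in some neighborhood of $(x_0,y_0+f(x_0))$ and all $\tau$ in some interval $[0,\gamma']$, $\gamma'>0$, the ball $B=B_\tau(x)$ satisfies

$$B\subset U\quad\text{and}\quad B_{c\tau}(y)-f(B)\subset V.\tag{3}$$

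Fix such $x,y,\tau$ with $y\in f(x)+F(x)$, and let $d(y,z)\le(c-\epsilon)\tau$. We must find $u\in B$ with $z-f(u)\in F(u)$.

Start from $(u_0,v_0)=(x,\,y-f(x))\in G$. As long as $u_n\in B$, put $v_{n+1}=z-f(u_n)$. By (3), both $v_n$ and $v_{n+1}$ lie in $V$, so (2) provides $u_{n+1}$ with

$$v_{n+1}\in F(u_{n+1})\quad\text{and}\quad c\rho(u_n,u_{n+1})\le d(v_n,v_{n+1}).\tag{4}$$

Let $\ell_n=\sum_{k=1}^{n}\rho(u_{k-1},u_k)$, so that $\ell_0=0$. If $\ell_n\le\tau$, then $u_0,\dots,u_n\in B$. Hence $u_{n+1}$ is defined, and adding the inequalities (4) gives

$$c\,\ell_{n+1}\le d(y,z)+\sum_{k=1}^{n}d\big(f(u_{k-1}),f(u_k)\big)\le(c-\epsilon)\tau+\epsilon\,\ell_n\le c\tau.\tag{5}$$

By induction, the iteration never stops and $\ell_n\le\tau$ for all $n$. Having finite length, the sequence $(u_n)$ is Cauchy, and it converges to some $u\in B$. The points $(u_{n+1},\,z-f(u_n))$ of the closed set $G$ converge to $(u,\,z-f(u))$. Therefore $z-f(u)\in F(u)$, which proves (ii).

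For the converse, apply the implication just proved to the map $f+F$ and the strictly stationary function $-f$. This is allowed because $\operatorname{graph}(f+F)$ is locally closed around $(x_0,y_0+f(x_0))$. Indeed, if $f$ is continuous on a closed ball $U$ about $x_0$, then $(u,v)\mapsto(u,v+f(u))$ is a homeomorphism of $U\times Y$ onto itself, and over $U$ it carries $\operatorname{graph}F$ onto $\operatorname{graph}(f+F)$. $\square$

The single inequality (5) keeps the iterates where the hypotheses apply, makes them converge, and yields the constant of openness. In proving (i) $\Rightarrow$ (ii), strict stationarity served only to make $f$ Lipschitz with constant $\epsilon$ near $x_0$. The same lines therefore prove the local form of Milyutin's theorem (compare [10, Section 4.1]): *if $F$ has locally closed graph and is open with linear rate with constant $c$ around $(x_0,y_0)$, and $f$ is Lipschitz near $x_0$ with a constant $\epsilon<c$, then $f+F$ is open with linear rate around $(x_0,y_0+f(x_0))$ with constant $c-\epsilon$.* The example $F(x)=cx$, $f(x)=-\epsilon x$ on the real line shows that this constant cannot be improved.

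Theorem 1.1 is covered as well. Take $F=A$, $f=g-A$, $U=B_r(0)$, $V=Y$, $x=0$, $y=0$ and $\tau=r$. Then $G$ is closed, (2) is the assumption on $A$, and (3) is trivial. The argument following (3) thus solves $g(u)=z$ in $B_r(0)$ whenever $\|z\|\le(c-\epsilon)r$.

None of the theorems above is new, and the ingredients of the proof are classical. The iteration is that of Graves, in the set-valued form given to it in [5], and (2) is the familiar reading of openness as the Aubin property of the inverse. Bounding the length of an orbit by adding up one-step inequalities is the idea behind Caristi's theorem [2]. In regularity theory it appears in proofs based on Ekeland's principle and in the induction theorems of Khanh, see [12, Theorems 2.4 and 2.12], which together with [5] are the closest to the present argument. Palais [14] proved the contraction principle without summing a geometric series, by a related absorption of the contractive term. What this note contributes is the choice of $\ell_n\le\tau$ as the only induction hypothesis, which removes the step-by-step rate estimates and the auxiliary constants without bringing in an abstract principle. We do not know of an earlier proof of Theorem 1.2 in this form.
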